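\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\1{\mathbf{1}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\Ent{{\rm Ent}}
\def\Var{{\rm Var}\,}
\def\gap{{\rm gap}}
\def\sgn{{\rm sgn}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On the Advantage of Bayesian Estimators under Misspecification in Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change-point or cusp-type model is fitted to a smooth signal observed in white Gaussian noise of level $\eps\to0$. The pseudo-MLE and the pseudo-Bayesian estimator then have the same limit law, and we ask which of them is better. We prove that the Bayesian estimator is better at second order, for every non-affine convex loss of polynomial growth. For the quadratic loss the gain is asymptotic to $\eps^2/\gamma$, the inverse curvature of the Kullback--Leibler distance, whatever the singularity and the prior. The gain comes from rare observations for which the posterior has two peaks, and we find the limit law of the posterior on these observations.
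\end{abstract}

\section{Introduction}

Let a deterministic signal be observed in white Gaussian noise,
\begin{equation}\label{obs}
\dd X_t=S(\vt_0,t)\,\dd t+\eps\,\dd W_t,\quad X_0=0,\quad 0\le t\le T,
\end{equation}
and let $\eps\to0$. The statistician describes the signal by a family $M(\vt,\cdot)$, $\vt\in\Theta=(\alpha,\beta)$. This family gives a maximum likelihood estimator (MLE) $\hat\vt_\eps$ and a Bayesian estimator (BE) $\tilde\vt_\eps$, the posterior mean. Which of the two should be used?

For a correct model the answer is classical \cite{IH81}. If the signal is smooth, the estimators are asymptotically equivalent. If it has a jump, both have the rate $\eps^2$ and the BE is better: the ratio of the quadratic risks tends to $16\zeta(3)/26$ \cite{RS95}.

Chernoyarov, Kutoyants and Trifonov \cite{CKT} studied a discontinuous $M$ fitted to a smooth $S$. The MLE then converges to the minimum point $\vt_*$ of
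\[
\Phi(\vt)=\int_0^T[M(\vt,t)-S(\vt_0,t)]^2\,\dd t
\]
at the rate $\eps^{2/3}$. For a model with a cusp of order $\kappa$ the rate is $\eps^{2/(3-2\kappa)}$ \cite{CDK}. It is suggested in \cite{CKT} that the BE has the same limit law as the MLE, as in regular problems. For cube root problems with independent observations such a result is known \cite{JPW}.

We confirm this suggestion and show that the analogy with regular problems fails at the next order. Put $\gamma=\ddot\Phi(\vt_*)/2$. For jumps and for cusps of every order $0<|\kappa|<\frac12$ we prove that
\begin{equation}\label{gain}
\Ex(\hat\vt_\eps-\vt_*)^2-\Ex(\tilde\vt_\eps-\vt_*)^2=\frac{\eps^2}{\gamma}\,(1+o(1)).
\end{equation}
In a regular model the MLE behaves like the posterior mean, and $\eps^2/\gamma$ is the extra risk of a random draw from the posterior. Here the MLE has the risk of the random draw. These facts, and their analogues for other losses, follow from one limit theorem for the posterior on the rare event that it has two peaks.

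The closest earlier work is in statistical physics, where the idealized posterior of the change-point case is known as the ``toy model''. Its mean variance was computed exactly by Schulz, Villain, Br\'ezin and Orland \cite{SVBO}, and we use their argument to identify a constant. Le Doussal and Monthus \cite{LM03,ML04} described its low temperature behavior heuristically by two point masses, with weights determined by the heights of the peaks. The two-peak picture is theirs. We prove it for the statistical models, including the non-Markovian cusp case, and find that it needs a correction, because the peaks have random widths. The widths do not affect \eqref{gain}, but they change the mean square distance between the two estimators. The constant $2\ln2-1\approx0.386$ predicted in \cite[Eq.~(28)]{ML04} has to be replaced by an integral equal to about $0.498$.

Section 2 studies the width of a peak. Section 3 contains the results on the estimators.

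\section{Auxiliary results}

Let $B$ be a two-sided fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$ and covariance $K(u,v)=\frac12(|u|^{2H}+|v|^{2H}-|u-v|^{2H})$. Let $(\HH,\|\cdot\|)$ be its Cameron--Martin space. For $e\in\HH$ let $\langle e,B\rangle$ be the Wiener integral, so that $\Ex\langle e,B\rangle B(u)=e(u)$. The space $C(\RR)$ carries locally uniform convergence, and
\[
\mathsf T_x\omega=\omega(x+\cdot)-\omega(x),\qquad \mathsf D_r\omega=r^{-H}\omega(r\,\cdot).
\]
Positive constants $c,C$ may change from line to line. We fix a smooth function $0\le\chi\le1$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$.

For a compact interval $J$ let $A_J(\omega)$ be the maximum of $\omega$ on $J$ and $x_J(\omega)$ its location. The \emph{width of the peak} at temperature $\tau>0$ is
\[
Z_J(\omega)=\tau^{-1/H}\int_J\exp\Big\{\frac{\omega(u)-A_J(\omega)}{\tau}\Big\}\,\dd u .
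\]

\begin{proposition}\label{P1}
There is a positive, non-constant random variable $Z$, whose law depends only on $H$, with the following properties.
\begin{enumerate}
\item[\rm(i)] If $|J|\ge\tau^{1/H}$, then $\Pb(|\ln Z_J(B)|>t)\le Ce^{-ct}$ for all $t>0$, with $c,C$ depending only on $H$.
\item[\rm(ii)] If $J\cap J'=\emptyset$, then $(B,Z_J(B),Z_{J'}(B))\Longrightarrow(B,Z,Z')$ as $\tau\to0$, where $Z'$ is a copy of $Z$ and $B,Z,Z'$ are independent.
\item[\rm(iii)] If $H=\frac12$, then $\Ex e^{-\lambda Z}=I_0(\sqrt{8\lambda})^{-2}$, where $I_0$ is the modified Bessel function.
\end{enumerate}
\end{proposition}

The first component in (ii) has a fixed law, so the convergence is stable. Thus $B$ may be replaced by any measurable function of $B$, and $\Pb$ by any absolutely continuous probability.

We shall have $Z=\int e^{Y(v)}\dd v$, where $Y$ is the limit of $B$ magnified at its maximum. This limit is classical for $H=\frac12$ \cite{AGP}. For $H<\frac12$ it was obtained by M\"onch \cite{M26}, who also identified it as a limit of laws conditioned on finite grids. Here it is only a tool. Since we need it for all $H$ and in the form (i), (ii), we include a proof.

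We use the following known facts.

(G1) For continuous $\psi\in L_2(\RR)$, the quantity $\|\psi-\psi(0)\|^2$ is a constant multiple of $\int|\lambda|^{2H+1}|\hat\psi(\lambda)|^2\dd\lambda$. For $\psi\in C^2$ it is therefore at most $C\int(\psi^2+\psi''^2)$. We write $\psi$ for $\psi-\psi(0)$ when additive constants play no role. Closed balls of $\HH$ are compact in $C(\RR)$. The map $\mathsf D_r$ is an isometry of $\HH$, and $\mathsf D_re\to0$ in $C(\RR)$ as $r\to0$. Indeed, this holds for the functions $K(\cdot,v)$, which span a dense subspace, and $|e(u)|\le\|e\||u|^H$.

(G2) Let $\sigma=\|e\|>0$. Then $B^\perp=B-\sigma^{-2}\langle e,B\rangle e$ is independent of $\langle e,B\rangle$. If a functional satisfies $s(\omega+te)=s(\omega)+t$, then, given $B^\perp$, the variable $s(B)$ has the density $\sigma\,\mathsf n(\sigma(x-s(B^\perp)))\le\sigma$. Here $\mathsf n$ is the standard normal density.

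(G3) A continuous Gaussian process with non-degenerate increments has a.s.\ a single maximum point on a compact interval \cite[Lemma 2.6]{KP}. By \cite{Mol}, $\Pb(\max_{[0,1]}B\le x)=x^{(1-H)/H+o(1)}$ as $x\to0$. If $x_{[0,1]}(B)\le l$, then either $\max_{[0,1]}B\le l^{H/2}$ or $\max_{[0,l]}B>l^{H/2}$. Together with time reversal this gives
\begin{equation}\label{edge}
\Pb\big(x_{[0,1]}(B)\notin[l,1-l]\big)\le Cl^c .
\end{equation}

(G4) Let $P$ be the law of a standard normal vector $\zeta\in\RR^n$ conditioned on a convex set of positive probability, and let $m$ be its mean. Then $P$ is log-concave \cite{Pre}. For convex $G$ we have $\int G(x-m)\,\dd P\le\Ex G(\zeta)$ (Harg\'e's inequality \cite{Har}). Any law $P'$ has a coupling with $P$ such that $\Ex|x-x'|^2\le2\,\Ent(P'|P)$, where $\Ent$ is the relative entropy (Talagrand's inequality, see \cite{BL}).

(G5) Let $P$ be a centered Gaussian measure, $e$ an element of its Cameron--Martin space, and $\mathcal C_1,\mathcal C_2$ sets of positive measure with $\mathcal C_1+e\subset\mathcal C_2$. Let $P_i=P(\cdot\,|\,\mathcal C_i)$, and let $P_1^e$ be the shift of $P_1$ by $e$. The Cameron--Martin formula gives
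\begin{equation}\label{ent}
\Ent(P_1^e|P_2)=\ln\frac{P(\mathcal C_2)}{P(\mathcal C_1)}+\int\langle e,\omega\rangle\,\dd P_1+\frac{\|e\|^2}{2}.
\end{equation}

Below $F\subset\RR\setminus\{0\}$ is a finite symmetric set, and $\Pb_F$ is the law of $B$ given that $B\le0$ on $F$. Constants do not depend on $F$.

\begin{lemma}\label{L1}
There is an even measure $\mu\ge0$ on $F$ such that, for $e\in\HH$ and $r>0$,
\begin{equation}\label{mu}
\Ex_F\langle e,\omega\rangle=-\int e\,\dd\mu,\qquad \mu(|v|\ge r)\le Cr^{-H}.
\end{equation}
The family $\{\Pb_F\}$ is tight, and for $r,t>0$
\begin{equation}\label{apr}
\Ex_F\max_{|u|\le r}|\omega(u)|\le Cr^H,\qquad
\Pb_F\Big(\max_{v\in F,\,|v|\ge r}\omega(v)>-tr^H\Big)\le Ct .
\end{equation}
\end{lemma}

{\bf Proof.} Let $\mu(\{v\})$ be the density of $\omega(v)$ at $0-$ under $\Pb_F$. Differentiating $\Pb(B+te\le0\text{ on }F)$ at $t=0$ gives the identity in \eqref{mu}. As $\mu$ is even, the mean $m(u)=\Ex_F\,\omega(u)$ equals $-\int\bar K(u,v)\mu(\dd v)$, where $\bar K(u,v)=\frac12[K(u,v)+K(u,-v)]$. For $0\le x\le1$,
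\[
1-x^{2H}\le(1-x^2)^H\le\frac{(1-x)^{2H}+(1+x)^{2H}}2\le(1+x^2)^H\le1+Hx^{2H}.
\]
Therefore
\begin{equation}\label{Kbar}
\tfrac{1-H}{2}\,(|u|\wedge|v|)^{2H}\le\bar K(u,v)\le(|u|\wedge|v|)^{2H}.
\end{equation}

For nonempty $F'\subset F$ the function $G(t)=\Pb_F(\max_{F'}\omega\le-t)$, $t\ge0$, is log-concave, with $G(0)=1$ and $G'(0)=-\mu(F')$. Hence $G(t)\le e^{-t\mu(F')}$. Take $F'=F\cap\{r\le|v|\le2r\}$. By \eqref{Kbar} and Harg\'e's inequality,
\[
\frac1{\mu(F')}\ge-\Ex_F\max_{F'}\omega\ge-\max_{F'}m-\Ex\max_{F'}B\ge cr^{2H}\mu(F')-Cr^H .
\]
So $r^H\mu(F')\le C$, and summation over dyadic scales completes \eqref{mu}.

By \eqref{mu} and \eqref{Kbar}, $|m(u)|\le C|u|^H$. The sets $\{|v|<l\}$ and $\{|v|>1/l\}$ contribute at most $Cl^H(1+|u|^{2H})$ to $|m(u)|$, so the functions $m$ are equicontinuous on compact sets. Harg\'e's inequality, applied to the maximum and to the modulus of continuity of $\omega-m$, now gives tightness and the first bound in \eqref{apr}.

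Finally take $F'=F\cap\{|v|\ge r\}$ and $e=r^H(\chi(\cdot/r)-1)\le0$. By \eqref{ent} and \eqref{mu},
\begin{equation}\label{shift}
\Ent(\Pb_F^e|\Pb_F)=\int|e|\,\dd\mu+\|e\|^2/2\le C .
\end{equation}
The law $\Pb_F^e$ is carried by $\{\max_{F'}\omega\le-r^H\}$, so $G(r^H)\ge e^{-C}$. By log-concavity, $G(tr^H)\ge e^{-Ct}$ for $t\le1$. \qed

Let $\HH_0\subset\HH$ consist of the functions that are constant on $\{|u|\ge1\}$. Write $B=a+b$, where $a$ and $b$ are independent continuous Gaussian processes with Cameron--Martin spaces $\HH_0$ and $\HH_0^\perp$. This is the usual domain decomposition of a fractional field \cite{LSSW}. Put $|b|_*=\|b\|_{C^2[-1/2,1/2]}+\|b\|_{C[-1,1]}$.

\begin{lemma}\label{L2}
The process $b$ is a.s.\ of class $C^2$ on $(-1,1)$, and $\Ex_F|b|_*\le C$.
\end{lemma}

{\bf Proof.} The finite sums $e=\sum c_iK(\cdot,v_i)$ with $|v_i|\ge1$ and $\sum c_i=0$ are dense in $\HH_0^\perp$. Fix $l<1$ and a smooth function $\zeta$ that vanishes near $[-l,l]$ and equals $1$ on $\{|v|\ge1\}$. For $|u|\le l$,
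\[
e'''(u)=\sum c_i\psi_u(v_i)=\langle e,\psi_u\rangle,\qquad \psi_u(v)=-\tfrac12\zeta(v)\,\partial_u^3|u-v|^{2H}.
\]
By (G1), $\|\psi_u\|\le C_l$. Thus $\|e\|_{C^3[-l,l]}\le C_l\|e\|$ on $\HH_0^\perp$. It follows that $b$ is twice differentiable in mean square, with $\Ex|b''(u)-b''(v)|^2\le C_l|u-v|^2$. The theorems of Kolmogorov and Fernique give smoothness and $\Ex|b|_*^2<\infty$.

By Harg\'e's inequality it remains to bound $|\Ex_Fb|_*$. Let $\bar b$ be the even part of $b$, and put $k_v(u)=\Ex\, b(u)\bar b(v)$. By \eqref{mu}, $\Ex_Fb=-\int k_v\,\mu(\dd v)$. For $|v|\le1$ we have $|k_v|_*\le C(\Ex\bar b(v)^2)^{1/2}\le C|v|$. For $|v|\ge1$ we have $k_v=k_1+\bar K(\cdot,v)-\bar K(\cdot,1)$. The terms $|u|^{2H}$ cancel in this difference, and $|k_v|_*\le C$. Since $\int(|v|\wedge1)\,\dd\mu\le C$, the lemma follows. \qed

\begin{lemma}\label{L3}
Let $F_1$ and $F_2$ coincide in $[-1,1]$ and contain $1$. Then $\Pb_{F_1}$ and $\Pb_{F_2}$ have a coupling under which $\omega_1-\omega_2$ coincides on $[-\frac14,\frac14]$ with a random element of $\HH$ of expected norm at most $C$.
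\end{lemma}

{\bf Proof.} Draw $b_1,b_2$ independently from the laws of $b$ under $\Pb_{F_1},\Pb_{F_2}$. Let $b_i^*$ be the maximum of $b_i$ on $F_i\cap\{|v|\ge1\}$. Given $b_i$, the component $a_i$ must have the law $P_i$ of $a$ conditioned on the convex set
\[
\mathcal C_i=\{a\le-b_i\text{ on }F_i\cap(-1,1),\ a(1)\le-b_i^*\}.
\]
As in Lemma \ref{L1}, $\int\langle e,a\rangle\dd P_i=-\int e\,\dd\mu_i$ for $e\in\HH_0$, with a measure $\mu_i\ge0$ depending on $b_i$. Put
\[
N=\sum_{i=1,2}\Big(|b_i|_*+|b_i^*|+\int(|v|\wedge1)\,\mu_i(\dd v)\Big).
\]
The function $|v|\wedge1$ belongs to $\HH_0$, and $b_i(1)\le b_i^*\le b_i(1)-\omega_i(1)$. So Lemmas \ref{L1} and \ref{L2} give $\Ex N\le C$.

Define two elements of $\HH_0$,
\[
e_1=\chi(b_1-b_2)-(1-\chi)N,\qquad e_2=\chi(b_2-b_1)-(1-\chi)N .
\]
We have $e_1\le b_1-b_2$ on $[-1,1]$ and $e_1(1)=-N\le b_1^*-b_2^*$. Hence $\mathcal C_1+e_1\subset\mathcal C_2$, and likewise $\mathcal C_2+e_2\subset\mathcal C_1$. Also $\|e_i\|\le CN$ and $|e_i(v)|\le CN(|v|\wedge1)$. When we add the two instances of \eqref{ent}, the logarithms cancel:
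\[
\Ent(P_1^{e_1}|P_2)+\Ent(P_2^{e_2}|P_1)\le CN^2 .
\]

The constraints involve only a fixed finite-dimensional orthogonal component of $a$. We may replace each $e_i$ by its projection on this component, and take the remaining components of $a_1$ and $a_2$ to be equal. Talagrand's inequality then gives a coupling of $P_1$ and $P_2$ with $\Ex(\|a_1-a_2\|^2\,|\,b_1,b_2)\le CN^2$. It can be chosen measurably in $(b_1,b_2)$ \cite[Corollary 5.22]{Vil}. The required element is $a_1-a_2+\chi(b_1-b_2)$. \qed

Call $x$ an \emph{$l$-maximum} if $B(x)=\max_{|u-x|\le l}B(u)$. By (G3) and scaling, the $l$-maxima are $l$-separated and form a stationary point process of intensity $\lambda_0/l$, where $0<\lambda_0<\infty$. Its Palm law $Q_l$ is defined by
\begin{equation}\label{palm}
\Ex\,\#\{l\text{-maxima }x\in J:\ \mathsf T_xB\in\mathcal A\}=\lambda_0\,l^{-1}|J|\,Q_l(\mathcal A).
\end{equation}
By self-similarity, $\mathsf D_rQ_l=Q_{l/r}$.

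\begin{lemma}\label{L4}
The law $Q_l$ is the weak limit of $\Pb_F$ along $F=(2^{-n}\mathbb Z\cap[-l,l])\setminus\{0\}$. There is a law $Q$ such that $\mathsf D_rQ'\Longrightarrow Q$ as $r\to0$, for every $l$ and every probability $Q'\ll Q_l$.
\end{lemma}

{\bf Proof.} By stationarity of increments, $\Pb_F$ is the Palm law of the $l$-maxima of $B$ restricted to $2^{-n}\mathbb Z$. Limit points of these grid maxima are $l$-maxima. Conversely, the intensity $\lambda_0/l$ is continuous in $l$, so a.s.\ every $l$-maximum is an $l'$-maximum for some $l'>l$. By (G3) it is then a limit of grid maxima. All these point processes are $l$-separated, and bounded convergence gives the first assertion. In particular $\{Q_l\}$ is tight.

Let $\mathcal K_R$ be the set of pairs $(\omega_1,\omega_2)$ whose difference coincides on $[-\frac14,\frac14]$ with some $e\in\HH$, $\|e\|\le R$. This set is closed, and on it $\mathsf D_r\omega_1-\mathsf D_r\omega_2\to0$ by (G1). Passing to the limit in Lemma \ref{L3}, we couple $Q_1$ with any $Q_l$, $l\ge1$, so that $\mathcal K_R$ has probability at least $1-C/R$ for all $R$. The same is then possible for $Q_1$ and a limit point $Q=\lim Q_{l_n}$, $l_n\to\infty$.

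The first coupling shows that $\mathsf D_{1/l_n}Q_1=Q_{l_n}$ and $\mathsf D_{1/l_n}Q_l=\mathsf D_{1/l}Q_{l_n}$ have the same limit. So $Q$ is invariant under all $\mathsf D_r$. The second coupling now gives $\mathsf D_rQ_1\Longrightarrow Q$.

For the last step we may take $l=1$. By approximation in $L_1(Q_1)$, we may also assume that $\dd Q'/\dd Q_1$ is a continuous function of finitely many coordinates, lying between two positive constants. The tilts of $\Pb_F$ by this function converge to $Q'$ and have bounded entropy relative to $\Pb_F$. Talagrand's inequality and a passage to the limit give a coupling of $Q'$ and $Q_1$ carried by $\bigcup_R\mathcal K_R$. \qed

{\bf Proof of Proposition \ref{P1}.} (i) By scaling take $J=[0,1]$ and $\Delta=\tau^{1/H}\le1$. Put $x=x_J(B)$ and $Y_\tau=\mathsf D_\Delta\mathsf T_xB$. Then $Z_J$ is the integral of $e^{Y_\tau(v)}$ over $\{v:x+\Delta v\in J\}$. Let
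\[
\gap(r)=\min\{B(x)-B(u):u\in J,\ |u-x|\ge r\},\qquad\min\emptyset=\infty .
\]
Cut $J$ into intervals $I$ of length between $l/8$ and $l/4$. By (G2), the difference of the maxima over $I$ and over $\{u\in J:{\rm dist}(u,I)\ge l/2\}$ has a density bounded by $Cl^{-H}$. Hence $\Pb(\gap(l)<t)\le Ctl^{-2}$. For distances between $r$ and $l$ we use \eqref{edge}, \eqref{palm} and the bounds \eqref{apr}, which pass to $Q_l$. Taking $l=t^{1/4}$, we get for all $r>0$ and small $t$
\[
\Pb(\gap(r)<tr^H)\le Cl^c+Ctl^{-1}+Ctl^{-2}\le Ct^c .
\]
Apply this with $r=2^ks\Delta$ and $t=(2^ks)^{-H/2}$, and sum over $k\ge0$. For $s\ge1$, with probability at least $1-Cs^{-c}$,
\begin{equation}\label{tailY}
Y_\tau(v)\le-|v/2|^{H/2}\quad\text{whenever }|v|\ge s,\ x+\Delta v\in J .
\end{equation}
On this event $Z_J\le2s+C$. For small $s$, the same references with $l=s^{H/2}$ give
\[
\Pb(Z_J<s/e)\le\Pb\Big(\max_{|v|\le s}|Y_\tau(v)|>1\Big)\le Cl^c+Cs^Hl^{-1}\le Cs^c .
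\]

(ii) Condition on an event of positive probability on which $x$ is at distance at least $l$ from the ends of $J$. By \eqref{palm}, the conditional law of $\mathsf T_xB$ is absolutely continuous with respect to $Q_l$. Lemma \ref{L4} and \eqref{edge} give $(B,Y_\tau)\Longrightarrow(B,Y)$, where $Y$ has law $Q$ and is independent of $B$. By \eqref{tailY}, $(B,Z_J)\Longrightarrow(B,Z)$ with $Z=\int e^{Y(v)}\dd v$.

For two intervals we may assume that $J\subset(-1,1)$ and $J'\cap[-1,1]=\emptyset$. Then $Z_{J'}$ is a function of $b$. By Lemma \ref{L2}, $b$ coincides on $J$ with an element of $\HH_0$. So the law of $B|_J$ given $b$ is equivalent to the law of $a|_J$, and the law of $(B|_J,b)$ is equivalent to the product of its marginals. Under the product law, joint stable convergence follows from the result for one interval. It is preserved by an equivalent change of measure. Conditioning a bounded function of $B$ on $(B|_J,b)$ gives (ii).

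By \eqref{shift} and lower semicontinuity of the entropy, the law of $Y+\chi-1$ is absolutely continuous with respect to $Q$. This shift strictly decreases $\int e^Y$, so $Z$ is not constant.

(iii) For $H=\frac12$ the two halves of $-Y$ are independent three-dimensional Bessel processes \cite{AGP}. By the Feynman--Kac formula, each half of $Z$ has Laplace transform $y'(0)/y'(\infty)$, where $y''=2\lambda e^{-x}y$ and $y(0)=0$. With $z_0=\sqrt{8\lambda}$ and $z=z_0e^{-x/2}$, a solution is $y=I_0(z_0)K_0(z)-K_0(z_0)I_0(z)$. It has $y'(0)=1/2$ and $y'(\infty)=I_0(z_0)/2$. \qed

\section{Main results}

We return to the observations \eqref{obs}, with $S(\vt_0,\cdot)\in L_2(0,T)$ and $0<\alpha<\beta<T$. The pseudo-likelihood ratio is
\[
V(\vt,X^T)=\exp\Big\{\frac1{\eps^2}\int_0^TM(\vt,t)\,\dd X_t-\frac1{2\eps^2}\int_0^TM(\vt,t)^2\,\dd t\Big\}.
\]
The MLE $\hat\vt_\eps$ maximizes its continuous version on $[\alpha,\beta]$. For a prior density $p$, the posterior has density proportional to $p(\vt)V(\vt,X^T)$. Its mean is $\tilde\vt_\eps$, and its variance is denoted by $v_\eps$. Expectations refer to the true model.

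{\it Conditions $\mathcal B$.}
\begin{enumerate}
\item {\it The function $\Phi$ has a single minimum point $\vt_*$ on $[\alpha,\beta]$, and $\vt_*\in\Theta$.}
\item {\it The function $\Phi$ is of class $C^2$ near $\vt_*$, and $\gamma=\ddot\Phi(\vt_*)/2>0$.}
\item {\it The density $p$ is continuous and positive at $\vt_*$.}
\end{enumerate}

To each model we attach two numbers $H\in(0,1)$ and $\Gamma>0$. They define the rate $\varphi$ and the temperature $\tau$, both tending to zero as powers of $\eps$:
\[
\varphi=\Big(\frac{\Gamma\eps}{\gamma}\Big)^{\frac1{2-H}},\qquad
\tau=\frac{\eps}{\Gamma\varphi^H}=\frac{\eps^2}{\gamma\varphi^2}.
\]
Put $\hat u_\eps=(\hat\vt_\eps-\vt_*)/\varphi$ and $\tilde u_\eps=(\tilde\vt_\eps-\vt_*)/\varphi$. Let $\Pi_\eps$ be the posterior law of $(\vt-\vt_*)/\varphi$. With $Z,Z'$ from Proposition \ref{P1}, put
\[
\eta=\frac{Z'}{Z+Z'},\qquad c_H=-2\,\Ex\ln\eta-1 .
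\]
This constant is finite by Proposition \ref{P1}(i).

\subsection{Discontinuous versus smooth}

{\bf Example 1.} As in \cite{CKT}, let $S(\vt_0,t)=t-\vt_0$ with $\vt_0\in\Theta$, and let $M(\vt,t)=\sgn(t-\vt)$. Then $\Phi(\vt)-\Phi(\vt_0)=2(\vt-\vt_0)^2$, so $\vt_*=\vt_0$ and $\gamma=2$. With a two-sided Wiener process $B$,
\[
\frac{V(\vt_0+\eps^{2/3}u,X^T)}{V(\vt_0,X^T)}=\exp\Big\{\frac{B(u)-u^2/2}{\tau}\Big\},\qquad\tau=\frac{\eps^{2/3}}2 .
\]
Usually the posterior sits on the highest peak of $B(u)-u^2/2$, and the two estimators almost coincide. With probability of order $\tau$ there is a second peak, at a distance of order one, whose height is within $\tau$ of the maximum. The MLE then picks one peak, while the BE averages the two. This has the following effect.

\begin{proposition}\label{P2}
In Example 1, for any continuous positive prior density,
\[
\Ex(\hat\vt_\eps-\vt_0)^2-\Ex(\tilde\vt_\eps-\vt_0)^2\sim\frac{\eps^2}2,\qquad
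\Ex(\tilde\vt_\eps-\hat\vt_\eps)^2\sim c_{1/2}\,\frac{\eps^2}2 .
\]
\end{proposition}

This is a special case of Theorem \ref{T1}. The general change-point model is
\begin{equation}\label{jump}
M(\vt,t)=h(t)\1_{\{t<\vt\}}+g(t)\1_{\{t\ge\vt\}},
\end{equation}
where $h,g\in L_2(0,T)$, and $h-g$ is of class $C^1$ and has no zeros on $[\alpha,\beta]$. Here $H=\frac12$ and $\Gamma=|h(\vt_*)-g(\vt_*)|$. The smoothness in condition $\mathcal B$.2 holds if $h$, $g$ and $S(\vt_0,\cdot)$ are of class $C^1$ near $\vt_*$. We keep the letter $H$ because the statements and proofs will also be used for cusps.

\begin{theorem}\label{T1}
For the model \eqref{jump}, under conditions $\mathcal B$,
\begin{gather}
\Ex(\hat\vt_\eps-\vt_*)^2-\Ex(\tilde\vt_\eps-\vt_*)^2\sim\frac{\eps^2}{\gamma},\qquad
\Ex v_\eps\sim\frac{\eps^2}{\gamma},\label{main1}\\
\Ex(\tilde\vt_\eps-\hat\vt_\eps)^2\sim c_H\,\frac{\eps^2}{\gamma}.\label{main2}
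\end{gather}
We have $c_H>2\ln2-1$, and
\begin{equation}\label{chalf}
c_{1/2}=4\int_0^\infty\big[I_0(z)^{-2}-I_0(z)^{-4}\big]\frac{\dd z}{z}-1 .
\end{equation}
For every non-affine convex function $\ell$ of at most polynomial growth, the limit
\begin{equation}\label{main3}
\lim_{\eps\to0}\tau^{-1}\big[\Ex\ell(\hat u_\eps)-\Ex\ell(\tilde u_\eps)\big]
\end{equation}
exists, is finite and strictly positive, and depends only on $\ell$ and $H$.
\end{theorem}

Numerical integration of \eqref{chalf} gives $c_{1/2}\approx0.498$.

Theorem \ref{T1} follows from a description of all two-peak events. Fix an integer $m\ge1$. Let $\mathcal P$ be the space of laws on $\RR$ with a finite moment of order $m+1$, with the Wasserstein metric of that order. Put
\begin{gather*}
d(x,y)=|y-x|\,(1+|x|+|y-x|)^m,\qquad D(x,\pi)=\int d(x,y)\,\pi(\dd y),\\
\pi^w_{x,y}=(1-w)\delta_x+w\delta_y .
\end{gather*}
Call a Borel function $\Psi$ on $\RR\times\mathcal P$ \emph{admissible} if $|\Psi|\le CD$ and $\Psi$ is continuous at $(x,\pi_{x,y}^w)$ for all $x\ne y$ and all $w\in(0,1)$ outside a fixed null set.

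\begin{theorem}\label{T2}
There is a symmetric measure $\nu$ on $\{(x,y):x\ne y\}$, depending only on $H$, such that for the model \eqref{jump}, under conditions $\mathcal B$, for every $m$ and every admissible $\Psi$,
\begin{equation}\label{two}
\lim_{\eps\to0}\frac{\Ex\Psi(\hat u_\eps,\Pi_\eps)}{\tau}
=\int\nu(\dd x,\dd y)\;\Ex\int_0^\eta\Psi(x,\pi_{x,y}^w)\,\frac{\dd w}{w(1-w)} .
\end{equation}
The measure $\nu$ charges every nonempty open set, integrates $d$, and satisfies $\int(x-y)^2\dd\nu=2$.
\end{theorem}

The measure $\nu$ is the intensity of double maxima of $B(u)-u^2/2$. It is defined in \eqref{nu} below.

{\bf Proof of Theorem \ref{T2}.} Let $L=\lceil\ln(1/\eps)\rceil$. We use only the following representation, for small $\eps$. There is an increasing $C^1$ change of variable $\vt=\vt_*+\varphi\varrho_\eps(u)$, with $\varrho_\eps(0)=0$, such that
\[
\ln\frac{V(\vt,X^T)}{V(\vt_*,X^T)}=\frac{B_\eps(u)-f_\eps(u)}{\tau}
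\]
and three properties hold.
\begin{enumerate}
\item[(R1)] $B_\eps$ is a centered continuous Gaussian process, with $B_\eps(0)=0$ and $0<\Ex|B_\eps(u)-B_\eps(v)|^2\le|u-v|^{2H}$ for $u\ne v$. Also $f_\eps(u)\ge c_0u^2$ for some $c_0>0$.
\item[(R2)] $f_\eps\in C^2[-L,L]$ and $f_\eps(0)=f'_\eps(0)=0$. Uniformly on $[-L,L]$, $f_\eps''\to1$ and $\varrho'_\eps\to1$.
\item[(R3)] On $[-L,L]$ the process $B_\eps$ has the law of $B$ under $q_\eps(B)\,\dd\Pb$. Here $0\le q_\eps\le2$, and $\sup_{|t|\le n}|q_\eps(B+te)-1|\to0$ in probability for all $e\in\HH$ and $n$.
\end{enumerate}
The representation always holds with
\begin{equation}\label{rep}
B_\eps(u)=\frac1{\Gamma\varphi^H}\int_0^T[M(\vt,t)-M(\vt_*,t)]\,\dd W_t,\qquad
f_\eps(u)=\frac{\Phi(\vt)-\Phi(\vt_*)}{2\gamma\varphi^2}.
\end{equation}
For the model \eqref{jump} take $u=(\Gamma^2\varphi)^{-1}\int_{\vt_*}^\vt(h-g)^2\dd t$. Then $B_\eps$ is a two-sided Wiener process, so $q_\eps=1$. Further, $\varrho_\eps'=\Gamma^2/(h-g)^2$ and $\varrho_\eps''=O(\varphi)$. Conditions $\mathcal B$ give $\Phi(\vt)-\Phi(\vt_*)\ge c(\vt-\vt_*)^2$, and (R1), (R2) follow.

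It suffices to prove \eqref{two}, with a finite limit, for $\Psi=\Psi_0D$, where $\Psi_0$ is bounded and Lipschitz. Indeed, this is weak convergence of the finite measures $\tau^{-1}D\cdot{\rm Law}(\hat u_\eps,\Pi_\eps)$. For admissible $\Psi$ the ratio $\Psi/D$ is bounded, and is continuous almost everywhere for the limit measure.

\begin{lemma}\label{L5}
Restricting the likelihood and the prior to $|u|\le L$ changes $\Ex\Psi(\hat u_\eps,\Pi_\eps)$ by $O(\eps^k)$ for every $k$.
\end{lemma}

{\bf Proof.} By (R1) and the inequalities of Sudakov--Fernique and Borell on dyadic blocks,
\begin{equation}\label{far}
\Pb\big(B_\eps(u)>c_0u^2/2\text{ for some }|u|\ge r\big)\le Ce^{-cr^2}.
\end{equation}
The same bound holds for $B$. So, with probability $1-O(\eps^k)$, the process $B_\eps-f_\eps$ is below $-1$ for $|u|\ge L$ and above $-\frac12$ for $|u|\le\eps$. On this event the MLE is unchanged, and the posterior mass removed is at most $C(\varphi\eps)^{-1}e^{-1/(2\tau)}$. It remains to note that $\hat u_\eps$ and the support of $\Pi_\eps$ are bounded by $C/\varphi$. \qed

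From now on $\xi=B-f_\eps$ on $[-L,L]$, and $\hat x$ is its maximum point. Let $\pi$ be the law on $[-L,L]$ with density proportional to $p_\eps e^{\xi/\tau}$, where $p_\eps(u)=p(\vt)\varrho'_\eps(u)/p(\vt_*)\to1$ uniformly. By Lemma \ref{L5} and (R3), we need the limit of
\[
\tau^{-1}\Ex\big[q_\eps\Psi_\eps D(\hat x,\pi)\big],\qquad
\Psi_\eps=\frac{\Psi(\varrho_\eps(\hat x),\pi\circ\varrho_\eps^{-1})}{D(\hat x,\pi)} .
\]
By (R2), $\Psi_\eps=\Psi_0(\varrho_\eps(\hat x),\pi\circ\varrho_\eps^{-1})+o(1)$ uniformly.

Consider the ordered pairs $(J,J')$ of disjoint closed dyadic intervals of a common length $r\le1$ such that either $r=1$ or their dyadic parents intersect. The squares $J\times J'$ tile $\{x\ne y\}$. If $r<1$, each $J$ has at most three partners, and $|x-y|\le4r$ on $J\times J'$. By \eqref{edge} and the Cameron--Martin theorem, $\hat x$ is a.s.\ not a dyadic point. Therefore
\[
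D(\hat x,\pi)=\sum_{J,J'\subset[-L,L]}D_{J,J'},\qquad
D_{J,J'}=\1_{\{\hat x\in J\}}\int_{J'}d(\hat x,y)\,\pi(\dd y).
\]
Let $\mathcal W_n$ be the finite set of pairs contained in $[-n,n]$ with $r\ge2^{-n}$.

\begin{lemma}\label{L6}
We have $\ \lim_{n\to\infty}\limsup_{\eps\to0}\ \tau^{-1}\sum_{(J,J')\notin\mathcal W_n}\Ex D_{J,J'}=0$.
\end{lemma}

{\bf Proof.} The pairs with $r<\tau^{1/H}$ contribute at most $CL^m\tau^{1/H}=o(\tau)$ in total. For the other pairs put
\[
j=1+\max_{u\in J}|u|,\quad j'=1+\max_{u\in J'}|u|,\quad \Lambda=|\ln Z_J(\xi)|+|\ln Z_{J'}(\xi)| .
\]
On $J$ the function $f_\eps$ coincides, up to a constant, with an element of $\HH$ of norm at most $Cj$. The Cameron--Martin formula, the Cauchy--Schwarz inequality and Proposition \ref{P1}(i) give $\Pb(|\ln Z_J(\xi)|>t)\le Ce^{Cj^2-ct}$. Hence
\begin{equation}\label{Lam}
(\Ex\Lambda^k)^{1/k}\le C_k(j+j')^2,\qquad k\ge1 .
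\end{equation}

Take a smooth function $0\le e\le1$ that equals $1$ on $J$, vanishes at distance at least $r$ from $J$, and has $\sigma=\|e\|\le Cr^{-H}$. In particular $e=0$ on $J'$. Put
\[
s=A_J(\xi)-A_{J'}(\xi),\qquad s^\perp=s-\sigma^{-2}\langle e,B\rangle,\qquad \xi^z=\xi+(\tau z-s)e .
\]
In $\xi^z$ the two peaks differ in height by $\tau z$, and their widths are the same as in $\xi$. By (G2), for a bounded functional $\Xi$ that ignores additive constants,
\begin{equation}\label{line}
\tau^{-1}\Ex\,\Xi(\xi)=\Ex\int_\RR\sigma\,\mathsf n\big(\sigma(\tau z-s^\perp)\big)\,\Xi(\xi^z)\,\dd z .
\end{equation}

Suppose that $\xi^z$ attains its maximum in $J$. Then
\begin{equation}\label{dom}
z\ge0,\qquad\pi(J')\le C\,(1\wedge e^{\Lambda-z}),
\end{equation}
where $\pi$ is computed from $\xi^z$. Since $e\le1$, the maximum stays in $J$ for all larger $z$. So $\Pb(\hat x\in J\,|\,B^\perp)$ is at least the normal tail probability at $\sigma(\tau z-s^\perp)$. Fix $\rho\in(H,1)$. We have $\mathsf n(t)\le C(\int_t^\infty\mathsf n)^\rho$ for all real $t$. Hence \eqref{line}, \eqref{dom}, H\"older's inequality and \eqref{Lam} give
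\begin{align}
\tau^{-1}\Ex\big[\1_{\{\hat x\in J\}}\pi(J')\big]
&\le Cr^{-H}\,\Ex\big[\Pb(\hat x\in J\,|\,B^\perp)^\rho(1+\Lambda)\big]\nonumber\\
&\le Cr^{-H}(j+j')^2\,\Pb(\hat x\in J)^\rho .\label{pair}
\end{align}

Let $r<1$. Then $d\le Crj^m$ on $J\times J'$. By concavity and \eqref{far}, the sum of $\Pb(\hat x\in J)^\rho$ over the $1/r$ intervals $J\subset[i,i+1]$ is at most $Cr^{\rho-1}e^{-ci^2}$. These intervals therefore contribute at most $Cr^{\rho-H}e^{-ci^2}$. This bound is summable over dyadic $r$ and integer $i$.

For $r=1$ we also need decay in $j'$. Choose $u_0\in\{0,4\}$ with $e(u_0)=0$. If $\xi^z$ attains its maximum in $J$ and $z\le1/\tau$, then $A_{J'}(\xi)\ge\xi(u_0)-1$. By \eqref{far} this event has probability at most $Ce^{-cj'^2}$. The integral of the bound \eqref{dom} over $z>1/\tau$ is at most $C\tau(1+\Lambda)^2$. Use these estimates when $j'>j$, and \eqref{pair} otherwise. We obtain
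\[
\tau^{-1}\Ex D_{J,J'}\le C(j+j')^{m+4}\big(e^{-c(j\vee j')^2}+\tau\big).
\]
The first term is summable. The second adds up to $O(\tau L^{m+6})\to0$. \qed

We now define $\nu$. For each pair $(J,J')$ fix a smooth compactly supported function $e$ that is constant on $J$ and on $J'$, with $e|_J-e|_{J'}=1$. For the pair $(J',J)$ we use $-e$. Formulas \eqref{line} and \eqref{dom} remain valid for this choice. Let $\xi_0(u)=B(u)-u^2/2$, $u\in\RR$, and define $s_0$ and $s_0^\perp$ from $\xi_0$ as above. The process $\xi_*=\xi_0-s_0e$ has equal maxima on $J$ and $J'$. Let $\mathcal A$ be the event that they are its global maxima. On $J\times J'$ put
\begin{equation}\label{nu}
\nu(\cdot)=\Ex\Big[\sigma\,\mathsf n(\sigma s_0^\perp)\,\1_{\mathcal A}\,\1_{\{(x_J(\xi_0),\,x_{J'}(\xi_0))\in\,\cdot\,\}}\Big].
\end{equation}
Exchanging $J$ and $J'$ changes the signs of $e,s_0,s_0^\perp$ and preserves $\xi_*$. So $\nu$ is symmetric.

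\begin{lemma}\label{L7}
For a fixed pair, $\tau^{-1}\Ex[q_\eps\Psi_\eps D_{J,J'}]$ converges to the right side of \eqref{two} with $\nu$ restricted to $J\times J'$.
\end{lemma}

{\bf Proof.} Let $\zeta$ be a smooth compactly supported function equal to $1$ on $J\cup J'$. By (R2), $\zeta f_\eps\to\zeta u^2/2$ in $\HH$. So the law of $B-\zeta f_\eps$ converges in total variation to a law equivalent to that of $B$. Proposition \ref{P1}(ii) therefore gives the stable convergence
\begin{equation}\label{stab}
\big(B,Z_J(\xi),Z_{J'}(\xi)\big)\Longrightarrow(B,Z,Z').
\end{equation}

The points $x=x_J(\xi_0)$ and $y=x_{J'}(\xi_0)$ are a.s.\ unique and interior. On $\mathcal A$ they are a.s.\ the only global maxima of $\xi_*$. Indeed, let $I$ be a compact rational interval disjoint from $J\cup J'$. Apply (G2) with a function equal to $1$ on $I$ and to $0$ on $J\cup J'$. A shift in this direction does not change $s_0$, so $A_I(\xi_*)-A_J(\xi_*)$ has a density.

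Now apply \eqref{line} to $q_\eps\Psi_\eps D_{J,J'}$. By \eqref{dom} and \eqref{Lam}, the integrand is bounded, vanishes for $z<0$, and has mean absolute value at most $C/(1+z^2)$. It is thus enough to find its limit in law for fixed $z>0$.

Almost surely $\xi^z\to\xi_*$ locally uniformly, and $\xi^z(u)\le-c_0u^2/2$ outside a random compact set independent of $\eps$. The normal density in \eqref{line} tends to $\sigma\mathsf n(\sigma s_0^\perp)$. The factor $q_\eps$ tends to $1$ in probability by (R3). Outside $\mathcal A$, the maximum of $\xi^z$ is eventually not in $J$, and the integrand vanishes.

On $\mathcal A$, the maximum of $\xi^z$ eventually lies in $J\cup J'$. As $z>0$, it lies in $J$ and converges to $x$. By Laplace's method, the mass and the moments of $\pi$ outside any neighborhood of $\{x,y\}$ tend to zero. Moreover,
\[
\pi(J')-w_\eps\to0,\qquad w_\eps=\frac{e^{-z}Z_{J'}(\xi)}{Z_J(\xi)+e^{-z}Z_{J'}(\xi)} .
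\]
Hence the distance in $\mathcal P$ between $\pi$ and $\pi_{x,y}^{w_\eps}$ tends to zero, and
\[
\Psi_\eps D_{J,J'}=\Psi_0(x,\pi_{x,y}^{w_\eps})\,w_\eps\,d(x,y)+o(1)=\Psi(x,\pi^{w_\eps}_{x,y})+o(1).
\]
By \eqref{stab}, in the limit we may replace $w_\eps$ by $w=e^{-z}Z'/(Z+e^{-z}Z')$, which is independent of $B$. Finally, as $z$ runs over $(0,\infty)$, the variable $w$ runs over $(0,\eta)$, and $|\dd z|=\dd w/(w(1-w))$. \qed

Lemmas \ref{L5}--\ref{L7} prove \eqref{two}. The choice $\Psi=D$ shows that $\nu$ integrates $d$.

Next, let $x$ and $y$ be interior points of $J$ and $J'$. Choose a smooth compactly supported $\psi$ such that $\psi(u)-u^2/2$ has exactly these two global maxima. With positive probability, $B$ is as close as we like to $\psi-\psi(0)\in\HH$ in the norm $\sup_u|\omega(u)|/(1+|u|)$. In that case $\mathcal A$ occurs and the two maxima are close to $x$ and $y$. So $\nu$ charges every nonempty open set.

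Before computing the second moment of $\nu$, we note a special case of \eqref{two}. If $\Psi(x,\pi)=\Upsilon(\pi)-\Upsilon(\delta_x)$ is admissible, then
\begin{multline}\label{sym}
\lim_{\eps\to0}\tau^{-1}\Ex\big[\Upsilon(\Pi_\eps)-\Upsilon(\delta_{\hat u_\eps})\big]\\
=\frac12\int\dd\nu\int_0^1\frac{\Upsilon(\pi^w_{x,y})-(1-w)\Upsilon(\delta_x)-w\Upsilon(\delta_y)}{w(1-w)}\,\dd w .
\end{multline}
Indeed, $\nu$ is symmetric and $1-\eta$ has the law of $\eta$. So twice the limit equals
\[
\int\dd\nu\ \Ex\bigg[\int_0^\eta\frac{\Upsilon(\pi^w_{x,y})-\Upsilon(\delta_x)}{w(1-w)}\,\dd w+\int_\eta^1\frac{\Upsilon(\pi^w_{x,y})-\Upsilon(\delta_y)}{w(1-w)}\,\dd w\bigg].
\]
The bracket differs from the inner integral in \eqref{sym} by $[\Upsilon(\delta_y)-\Upsilon(\delta_x)]\ln(Z'/Z)$, which has mean zero.

Lemmas \ref{L6} and \ref{L7} also apply to $f_\eps=u^2/2$, $p_\eps=q_\eps=1$ and $\varrho_\eps(u)=u$. In this case \eqref{sym} with $\Upsilon(\pi)=\Var\pi$ gives
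\[
\tau^{-1}\Ex\,\Var\pi\to\tfrac12\int(x-y)^2\dd\nu .
\]
We evaluate the left side by the argument of \cite{SVBO}. Let $\pi_t$ be the law on $\RR$ with density proportional to $\exp\{(\xi_0(u)+tu)/\tau\}$. By stationarity of the increments of $B$,
\[
\Ex\int u\,\pi_t(\dd u)=t+\Ex\int u\,\pi_0(\dd u).
\]
Put $N=1+\sup_u|B(u)|/(1+|u|)$, a variable with Gaussian tails. For $|t|\le1$ and $|u|\ge CN$, comparison with the interval $[-1,1]$ bounds the density of $\pi_t$ by $e^{-u^2/(4\tau)}$. So we may differentiate at $t=0$, which gives $\Ex\,\Var\pi_0=\tau$. By the same bound, $\Var\pi_0-\Var\pi$ is $O(\eps^k)$ for every $k$ when $CN\le L$, and $O(N^2)$ otherwise. Thus $\Ex\,\Var\pi=\tau+o(\tau)$, and $\int(x-y)^2\dd\nu=2$. Theorem \ref{T2} is proved. \qed

{\bf Proof of Theorem \ref{T1}.} Write $\bar\pi$ for the mean of $\pi$. A convex $\ell$ of polynomial growth satisfies $|\ell(y)-\ell(x)|\le Cd(x,y)$ for some $m$. Since $d$ is convex in $y$, the function $\ell(\bar\pi)-\ell(x)$ is admissible. By \eqref{sym}, the limit \eqref{main3} equals
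\[
\frac12\int\dd\nu\int_0^1\frac{(1-w)\ell(x)+w\ell(y)-\ell((1-w)x+wy)}{w(1-w)}\,\dd w .
\]
The integrand is nonnegative. It is positive on a nonempty open set because $\ell$ is not affine. So the limit is positive.

For $\ell(u)=u^2$ the integrand is $(x-y)^2$, and the limit is $1$. Formula \eqref{sym} with $\Upsilon(\pi)=\Var\pi$ gives the same value. As $\varphi^2\tau=\eps^2/\gamma$, we obtain \eqref{main1}.

For $\Psi(x,\pi)=(\bar\pi-x)^2$, the right side of \eqref{two} is
\[
2\,\Ex\int_0^\eta\frac{w\,\dd w}{1-w}=2\,\Ex[-\ln(1-\eta)-\eta]=c_H .
\]
This proves \eqref{main2}. The variable $\eta$ has mean $\frac12$ and is not constant, so $c_H>2\ln2-1$ by Jensen's inequality. Finally, by Frullani's formula,
\[
-\Ex\ln\eta=\Ex\ln(Z+Z')-\Ex\ln Z'=\int_0^\infty\big[\Ex e^{-\lambda Z}-(\Ex e^{-\lambda Z})^2\big]\frac{\dd\lambda}\lambda .
\]
Proposition \ref{P1}(iii) and the substitution $z=\sqrt{8\lambda}$ give \eqref{chalf}. \qed

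{\bf Remark 1.} By \eqref{main2}, $\Ex(\tilde u_\eps-\hat u_\eps)^2=O(\tau)\to0$. So the BE has the same limit law as the MLE, as suggested in \cite{CKT}.

{\bf Remark 2.} The right side of \eqref{sym} vanishes for $\Upsilon(\pi)=\int\ell\,\dd\pi$. It also vanishes when $\Upsilon(\pi)$ is $\ell$ evaluated at the median of $\pi$, because the integrand is then odd about $w=\frac12$. This choice is admissible, since $d(x,{\rm med}\,\pi)\le2D(x,\pi)$. Thus the MLE, the posterior median and a single random draw from the posterior have the same normalized risk up to $o(\tau)$. The posterior mean beats all three, even for the absolute loss.

\subsection{Cusp versus smooth}

Now let the statistician use the signal
\begin{equation}\label{cusp}
M(\vt,t)=a|t-\vt|^\kappa,\qquad a\ne0,\quad0<|\kappa|<\tfrac12 ,
\end{equation}
and put
\[
H=\kappa+\frac12,\qquad\Gamma^2=a^2\int_\RR\big(|t-1|^\kappa-|t|^\kappa\big)^2\dd t .
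\]
The function $\Phi$ is of class $C^2$ near $\vt_*$ if, for example, $S(\vt_0,\cdot)$ is.

\begin{theorem}\label{T3}
Under conditions $\mathcal B$, all assertions of Theorems \ref{T1} and \ref{T2} hold for the model \eqref{cusp}, with these $H$ and $\Gamma$.
\end{theorem}

{\bf Proof.} We check (R1)--(R3) for \eqref{rep} with $\varrho_\eps(u)=u$. The assertions about $f_\eps$ follow from conditions $\mathcal B$. Extend $W$ to $\RR$ and put
\[
R(u)=\frac1{\Gamma\varphi^H}\int_{\RR\setminus[0,T]}[M(\vt_*+\varphi u,t)-M(\vt_*,t)]\,\dd W_t .
\]
Then $B_\eps$ and $R$ are independent, and $B_\eps+R$ is a standard fBm. Different values of $\vt$ give different signals on $[0,T]$, so (R1) holds.

The first three derivatives of $M$ in $\vt$ are bounded in $L_2(\RR\setminus[0,T])$, uniformly on $[\alpha,\beta]$. Hence $R$ is of class $C^2$, with $R(0)=0$ and $\Ex R'(u)^2+\Ex R''(u)^2\le C\varphi^{2-2H}$. By (G1), $\tilde R(u)=\chi(u/(4L))R(u)$ is a Gaussian element of $\HH$, and it equals $R$ on $[-L,L]$. Let $(e_i)$ be an orthonormal basis of $\HH$ that diagonalizes its covariance, with eigenvalues $\lambda_i$. Then
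\[
\sum_i\lambda_i=\Ex\|\tilde R\|^2\le CL^3\varphi^{2-2H}\to0 .
\]
Define
\[
q_\eps(B)=\prod_i(1-\lambda_i)^{-1/2}\exp\Big\{-\frac{\lambda_i\langle e_i,B\rangle^2}{2(1-\lambda_i)}\Big\}.
\]
Under $q_\eps\dd\Pb$, the variables $\langle e_i,B\rangle$ are independent centered normal with variances $1-\lambda_i$. So $B$ has covariance $K(u,v)-\Ex\tilde R(u)\tilde R(v)$. On $[-L,L]$ this is the covariance of $B_\eps$. For small $\eps$,
\[
\exp\Big\{-2\sum_i\lambda_i\big(\langle e_i,B\rangle^2+t^2\|e\|^2\big)\Big\}\le q_\eps(B+te)\le\exp\Big\{\sum_i\lambda_i\Big\}.
\]
This gives (R3). \qed

The relative gain in quadratic risk has the order $\tau\asymp\eps^{(2-4\kappa)/(3-2\kappa)}$. It decays slowly when $\kappa$ is close to $\frac12$.

\subsection{Discussion}

The expectations in Theorem \ref{T1} do not describe a typical observation. In fact
\[
v_\eps+(\tilde\vt_\eps-\hat\vt_\eps)^2=O_{\Pb}(\eps^{2/H}).
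\]
To see this, fix a large interval $J$. As in Lemma \ref{L5}, with probability close to one the maximum lies in $J$ and the posterior mass outside $J$ is $O(\eps^k)$ for every $k$. On $J$ the law of $B_\eps-f_\eps$ has a density with respect to the law of $B$ that is bounded in $L_2$. Now \eqref{tailY} and Proposition \ref{P1}(i) show that the posterior spread about the MLE is $O_{\Pb}(\varphi\tau^{1/H})$, and $\varphi\tau^{1/H}=(\eps/\Gamma)^{1/H}$.

In Example 1 there are thus three scales. The squared error of either estimator is of order $\eps^{4/3}$. The posterior variance is typically $O(\eps^4)$, as if the jump were real. Its expectation is asymptotic to $\eps^2/2$, as if the model were regular, and this is also the amount that the BE gains.

The law of the widths drops out of \eqref{sym}. This explains why the approximation of \cite{ML04}, which corresponds to $\eta=\frac12$, gives correct values for quantities such as the mean posterior variance. It fails for \eqref{main2} because the MLE selects the higher peak, which need not be the heavier one.

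We have found the difference of the two risks, and have not expanded either risk separately. The losses are measured from $\vt_*$, so they are losses in the estimation of $\vt_0$ when the wrong model is consistent, as in Example 1. The boundary case $\kappa=\frac12$, where the temperature no longer decays as a power of $\eps$, is not covered by our argument.

\end{document}
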